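\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem*{clm}{Claim}
\def\mb{\mathbf}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\Au}{\underline{\widehat{A}}}
\newcommand{\xh}{\widehat{\mathbf{x}}}
\newcommand{\tb}{\overline{\tau}}

\begin{document}
\title{Distributed Estimation under Heterogeneous Delays: A Counterexample and a Short Proof for an Age-Aligned Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doostmohammadian, Khan, Pirani and Charalambous stated that one spectral-radius test certifies their consensus-based estimator for all fixed link delays up to a bound. This paper shows that the statement is false, and so has no proof as it stands. A two-sensor network passes the test for every bound up to $34$, yet diverges when one link is delayed by one step. In a second example the test can be met for any prescribed bound, but no gain is stabilizing. The conclusion is recovered, with the same hypotheses and gains and for all heterogeneous delays within the bound, after one change to the estimator: each sensor averages estimates of a common age, its own included. The proof is a single matrix identity. For the unchanged estimator, stability is proved under a stronger, entrywise test. The original hypotheses imply that test for two classes of systems with nonnegative measurement-update matrices.
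\end{abstract}

\begin{IEEEkeywords}
Distributed estimation, consensus, communication delays, spectral radius, counterexample
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{elays} force the sensors of a network to combine estimates that were made at different times. When the plant is unstable, the measurement updates have to cancel growing errors, and a cancellation that works among estimates of one age can fail among estimates of different ages.

Doostmohammadian, Khan, Pirani and Charalambous \cite{DKPC} study this problem for an estimator with one consensus step and one measurement update per sample. Their main result, \cite[Theorem~1]{DKPC}, asserts stability for every pattern of fixed link delays under a test on one matrix of the delay-free size. The argument uses the augmented representation of \cite{HC}, computes a characteristic polynomial by Schur complements when all delays are equal, and then asserts that the resulting bound extends to unequal delays. The test reappears in \cite{DPK,DC,DP}, and the recent paper \cite{DP} relies on the same two lemmas. I know of no different proof and of no earlier counterexample.

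The extension to unequal delays is invalid, and the theorem itself is false. This paper therefore does \emph{not} prove it for the original estimator in its stated generality. It proves the following.
\begin{itemize}
\item If all averaged estimates are given one common age, the full conclusion holds under the original hypotheses, and the test is exact for that age (Theorem~\ref{thm_al}). The proof needs no determinant, no eigenvalue comparison and no auxiliary lemma.
\item The original estimator is stable under a stronger, entrywise test (Theorem~\ref{thm_maj}). Hence the original statement holds for two classes of systems whose measurement-update matrices are nonnegative (Corollary~\ref{cor_pos}).
\item In general the original statement fails, for unequal and for equal link delays, and it cannot be rescued by a better choice of gain (Theorem~\ref{thm_cex}).
\end{itemize}

The ideas behind the positive results are known. Buffering data to a constant delay and predicting across that delay goes back to Luck and Ray \cite{LR}. Wang, Fullmer, Liu and Morse \cite[Sec.~VI]{WFLM} use a common maximal delay, also on an agent's own state, in the coupling terms of a different distributed observer. Holding messages up to the maximal delay of a link is suggested in \cite[Sec.~II-C]{DPK}, where a sensor's own estimate remains undelayed. Comparison with a matrix of absolute values is the method of Chazan and Miranker \cite{CM}; see also \cite{BW,RW}, which show that delays can destabilize a stable network. The contributions here are the counterexamples and the observation that alignment makes the test of \cite{DKPC} exact.

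\textit{Paper organization:} Section~\ref{sec_fr} fixes the model and the statement under examination. Section~\ref{sec_main} proves the stability results, and Section~\ref{sec_cex} gives the counterexamples. Section~\ref{sec_con} lists the conclusions. An eigenvalue lemma, not used in Theorem~\ref{thm_al}, is in the Appendix.

\section{The Framework}\label{sec_fr}
\subsection{System-Output Model}
The state $\mb{x}_k\in\mathbb{R}^n$ and the scalar outputs of $N$ sensors obey
\begin{equation}\label{eq_sys}
\mb{x}_k=A\mb{x}_{k-1}+\nu_k,\qquad y^i_k=C_i\mb{x}_k+\zeta^i_k .
\end{equation}
The noises $\nu_k\sim\mathcal{N}(0,Q)$ and $\zeta_k\sim\mathcal{N}(0,R)$ are white and mutually independent. The initial state and estimates have finite second moments and are independent of later noise. Write $C=(C_1;\dots;C_N)$, where a semicolon denotes stacking, and write $\rho(\cdot)$ for the spectral radius. Absolute values, maxima and inequalities of arrays are entrywise.

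\subsection{Consensus and Delay Model}
Sensor $i$ gives weight $p_{ij}\ge0$ to sensor $j$, with $p_{ij}>0$ only if $j=i$ or there is a link from $j$ to $i$. The matrix $P=(p_{ij})$ is row-stochastic. The standing assumptions of \cite{DKPC} are as follows.

\begin{ass}\label{ass_sys}
$A$ is invertible and known to all sensors, $(A,C)$ is observable, and $P$ is irreducible with positive diagonal.
\end{ass}

\begin{ass}\label{ass_del}
Messages are time-stamped. An estimate formed by sensor $j$ at time $l$ is available to sensor $i$ from step $l+1+\tau_{ij}$ on. The delays $\tau_{ij}\in\{0,\dots,\tb\}$ are fixed, known and otherwise arbitrary, and $\tau_{ii}=0$.
\end{ass}

\subsection{Problem Statement}
For local gains $K_i\in\mathbb{R}^{n\times n}$, define the measurement-update matrices $M_i=I_n-K_iC_i^\top C_i$. Put $M=\operatorname{blockdiag}(M_i)$ and
\begin{equation}\label{eq_Ar}
\Ah_r=M(P\otimes A^{r+1}),\qquad r=0,1,2,\dots
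\end{equation}
In the notation of \cite{DKPC}, $M=I-K\overline{D}_C$ with $\overline{D}_C=\operatorname{blockdiag}(C_i^\top C_i)$, and $\Ah_0$ is the delay-free closed-loop matrix. Say that $r$ \emph{passes the test} if $\rho(\Ah_r)<1$. The statement to be examined concerns the estimator of \cite{DKPC}, which is recalled in Section~\ref{sec_main} and called \emph{on-arrival} here.

\begin{clm}[{\cite[Theorem~1]{DKPC}}]
Let Assumptions~\ref{ass_sys} and~\ref{ass_del} hold, let $\rho(\Ah_0)<1$, and let $\tb^*$ be the largest $r$ that passes the test. If $\tb\le\tb^*$, then the on-arrival estimator has stable error.
\end{clm}

\section{Distributed Estimation with Delayed Data}\label{sec_main}
Fix integers $0\le d_{ij}\le d$, called \emph{ages}. Starting from arbitrary estimates at times $0,\dots,d$, sensor $i$ computes, for $k>d$,
\begin{align}
\xh^i_{k|k-1}&=\sum_{j=1}^N p_{ij}A^{d_{ij}+1}\,\xh^j_{k-d_{ij}-1|k-d_{ij}-1},\label{eq_p}\\
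\xh^i_{k|k}&=\xh^i_{k|k-1}+K_iC_i^\top\bigl(y^i_k-C_i\xh^i_{k|k-1}\bigr).\label{eq_m}
\end{align}
Two choices of ages are considered.
\begin{itemize}
\item The \emph{on-arrival estimator} has $d_{ij}=\tau_{ij}$ and $d=\tb$.
\item The \emph{aligned estimator of depth $d$} has $d_{ij}=d$ for all $i,j$, including $j=i$.
\end{itemize}

\begin{rem}
The on-arrival estimator is the one analyzed in \cite[Eqs.~(8)--(12)]{DKPC}. Equation~(5) there prints the time index $k-r$ in place of $k-r-1$. The latter is the index in the matrices of that paper, and it is the one that gives the delay-free estimator when $r=0$.
\end{rem}

Let $\mb{e}^i_k=\mb{x}_k-\xh^i_{k|k}$ and $\mb{e}_k=(\mb{e}^1_k;\dots;\mb{e}^N_k)$. By \eqref{eq_sys} and \eqref{eq_m},
\[
\mb{e}^i_k=M_i(\mb{x}_k-\xh^i_{k|k-1})-K_iC_i^\top\zeta^i_k .
\]
Substitute \eqref{eq_p}, and use $\sum_jp_{ij}=1$ together with $\mb{x}_k=A^{r+1}\mb{x}_{k-r-1}+\sum_{l=0}^rA^l\nu_{k-l}$. This gives
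\begin{align}
\mb{e}^i_k&=\sum_j p_{ij}M_iA^{d_{ij}+1}\mb{e}^j_{k-d_{ij}-1}+\eta^i_k,\label{eq_err}\\
\eta^i_k&=M_i\sum_jp_{ij}\sum_{l=0}^{d_{ij}}A^l\nu_{k-l}-K_iC_i^\top\zeta^i_k.\label{eq_eta}
\end{align}
Let $\Au$ be the matrix of the map
\[
(\mb{e}_{k-1};\dots;\mb{e}_{k-d-1})\longmapsto(\mb{e}_k;\dots;\mb{e}_{k-d})
\]
defined by \eqref{eq_err} without noise. As in \cite{DKPC}, the error is \emph{stable} if $\rho(\Au)<1$. In that case $\|\Au^q\|$ decays geometrically in $q$. Since $\eta_k$ has zero mean and a constant second moment, $\mathbb{E}\,\mb{e}_k$ then decays geometrically, and $\sup_k\mathbb{E}\|\mb{e}_k\|^2<\infty$ by the triangle inequality in $L^2$.

\subsection{Stability of the Aligned Estimator}
\begin{thm}\label{thm_al}
Let $d\ge\tb$. The aligned estimator of depth $d$ can be implemented for every delay pattern in Assumption~\ref{ass_del}, and
\begin{equation}\label{eq_exact}
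\rho(\Au)=\rho(\Ah_d)^{1/(d+1)}.
\end{equation}
Its error is thus stable if and only if $d$ passes the test. In particular, under the hypotheses of the Claim, the aligned estimator of depth $\tb^*$ has stable error for every $\tb\le\tb^*$.
\end{thm}
\begin{proof}
Step $k$ uses only estimates formed at time $k-d-1$, and these have arrived because $\tau_{ij}\le d$. Without noise, \eqref{eq_err} reads $\mb{e}_k=\Ah_d\,\mb{e}_{k-d-1}$. So $d+1$ steps multiply each block of the stacked error by $\Ah_d$, that is,
\[
\Au^{\,d+1}=I_{d+1}\otimes\Ah_d .
\]
Taking spectral radii gives \eqref{eq_exact}.
\end{proof}

The proof uses neither Assumption~\ref{ass_sys} nor $\rho(\Ah_0)<1$. It also applies to time-varying delays bounded by $d$, since arrival times do not enter the recursion.

\subsection{Stability of the On-Arrival Estimator}
Without alignment, the recursion \eqref{eq_err} takes different blocks from different matrices $\Ah_r$. A matrix that dominates all of them gives a valid test.

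\begin{thm}\label{thm_maj}
Let $\Gamma=\max_{0\le r\le\tb}|\Ah_r|$, and suppose that $\rho(\Gamma)<1$. For every delay pattern in Assumption~\ref{ass_del}, the on-arrival estimator satisfies
\[
\rho(\Au)\le\rho(\Gamma)^{1/(\tb+1)}<1 .
\]
\end{thm}
\begin{proof}
Let $z\ne0$ be an eigenvalue of $\Au$, take $\mb{v}\neq0$ from Lemma~\ref{lem_mode} in the Appendix, and put $\theta=\min\{1,|z|\}$. The matrix $p_{ij}M_iA^{\tau_{ij}+1}$ is block $(i,j)$ of $\Ah_{\tau_{ij}}$, and $|z|^{-\tau_{ij}-1}\le\theta^{-\tb-1}$. Hence \eqref{eq_mode} gives $\theta^{\tb+1}|\mb{v}|\le\Gamma|\mb{v}|$. Iterating yields $\theta^{q(\tb+1)}\le\|\Gamma^q\|_\infty$ for all $q\geq1$. Gelfand's formula $\rho(\Gamma)=\lim_q\|\Gamma^q\|_\infty^{1/q}$ now gives $\theta^{\tb+1}\le\rho(\Gamma)<1$. Thus $\theta<1$, so $\theta=|z|$, and the bound follows.
\end{proof}

\begin{cor}\label{cor_pos}
The Claim is true if $M\ge0$ and either (a)~$A\ge I_n$ entrywise, or (b)~$A$ and $M$ are diagonal.
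\end{cor}
\begin{proof}
Apply Theorem~\ref{thm_maj} with the delay bound $\tb^*$. In case (a), $0\le A\le A^2\le\cdots$, so $\Gamma=\Ah_{\tb^*}$. In case (b), write $A=\operatorname{diag}(a_l)$ and group the errors by state coordinate. Then $\Ah_r$ is the direct sum of the matrices $a_l^{r+1}B_l$, where
\[
B_l=\operatorname{diag}\bigl(M_1(l,l),\dots,M_N(l,l)\bigr)P\ge0 .
\]
The largest $|a_l|^{r+1}$ occurs at $r=0$ or $r=\tb^*$. Therefore $\rho(\Gamma)=\max\{\rho(\Ah_0),\rho(\Ah_{\tb^*})\}<1$.
\end{proof}

\subsection{Convergence Rate}
For the aligned estimator, \eqref{eq_exact} is the exact worst-case asymptotic decay factor of the mean error. It is the expression in \cite[Eq.~(16)]{DKPC}, with the depth $d$ in place of $\tb$ and with equality in place of an inequality. For the on-arrival estimator that inequality is false by Theorem~\ref{thm_cex}, and Theorem~\ref{thm_maj} supplies a bound when $\rho(\Gamma)<1$.

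\subsection{Discussions}
\begin{enumerate}
\item \emph{Cost of alignment.} No extra message is sent, and each measurement is still used at once. A sensor keeps $d+1$ running weighted sums, one for each pending time stamp. The estimator splits into $d+1$ interleaved filters, so its steady-state variance need not match that of the on-arrival estimator when both are stable.

\item \emph{Gain design.} Section~III-D of \cite{DKPC} proposes to handle a bound $d$ by choosing a block-diagonal gain with $\rho(\Ah_d)<1$. Whenever such a gain exists, Theorem~\ref{thm_al} justifies this design for the aligned estimator.

\item \emph{The invalid step.} Lemma~5 of \cite{DKPC} asserts that delaying entries of a Schur stable matrix preserves stability. Its proof treats only the case in which all entries, diagonal ones included, have the same delay. The nilpotent matrix $\left(\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right)$ refutes the general assertion. Delaying its $(1,2)$ entry by one step gives the characteristic equation $z^3-z+1=0$, which has a root in $(-2,-1)$.

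\item \emph{The uniform reading.} A sentence after \cite[Theorem~1]{DKPC} mentions the case $\tau_{ij}=\tb$. If this is meant to include $j=i$, contrary to $\tau_{ii}=0$, it describes the aligned estimator of depth $\tb$. Theorem~\ref{thm_al} settles that case: the error is stable exactly when $\tb$ itself passes the test. This does not follow from $\tb\le\tb^*$. For example, take
\[
A=\begin{pmatrix}0&2\\2&0\end{pmatrix},\quad C_i=(1,0),\quad K_i=\tfrac{255}{256}I_2
\]
for all $i$. Then $\Ah_r=P\otimes(M_1A^{r+1})$ has spectral radius $2^{r-3}$ for even $r$ and $2^{r+1}$ for odd $r$. Only $0$ and $2$ pass. This is why Theorem~\ref{thm_al} uses depth $\tb^*$.
\end{enumerate}

\section{Counterexamples}\label{sec_cex}
Take two sensors, each measuring one of two states:
\begin{equation}\label{eq_ex}
A=aI_2,\quad C=I_2,\quad P=\tfrac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad a>1.
\end{equation}
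Assumption~\ref{ass_sys} holds. The pair $(P\otimes A,\overline{D}_C)$ is also observable, exactly and not only structurally. Indeed, $\overline{D}_C\mb{e}=0$ forces the first coordinate of $\mb{e}^1$ and the second of $\mb{e}^2$ to vanish, and $\overline{D}_C(P\otimes A)\mb{e}=0$ forces $\mb{e}^1+\mb{e}^2=0$.

Here $\Ah_r=\frac12a^{r+1}(M_1;M_2)(I_2,I_2)$, which has the same nonzero eigenvalues as $\frac12a^{r+1}(M_1+M_2)$. For $K_1=K_2=\kappa I_2$ we have $M_1=\operatorname{diag}(1-\kappa,1)$ and $M_2=\operatorname{diag}(1,1-\kappa)$, so
\begin{equation}\label{eq_test}
\rho(\Ah_r)=|1-\kappa/2|\,a^{r+1}.
\end{equation}

\begin{thm}\label{thm_cex}
The Claim is false. Specifically, consider the on-arrival estimator for \eqref{eq_ex}.
\begin{enumerate}
\item[(i)] Let $a=1.04$ and $K_1=K_2=\frac52I_2$. Then $r$ passes the test if and only if $r\le34$. For $\tau_{12}=1$ and $\tau_{21}=0$, however, $-1.04$ is an eigenvalue of $\Au$. If $R_{11}>0$, the mean-square error is unbounded for every initialization.
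\item[(ii)] With the same $a$ and gains, $\rho(\Au)>1$ whenever $\tau_{12}=\tau_{21}\in\{12,\dots,34\}$.
\item[(iii)] Let $a=12$. For each integer $T\ge1$ there are gains for which exactly $r=0,\dots,T$ pass the test. For $\tau_{12}=1$ and $\tau_{21}=0$, however, every choice of $K_1,K_2\in\mathbb{R}^{2\times2}$ gives $\rho(\Au)>1$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) By \eqref{eq_test}, $\rho(\Ah_r)=a^{r+1}/4$, and $1.04^{35}<4<1.04^{36}$. Let $\alpha_k$ and $\beta_k$ be the first coordinates of $\mb{e}^1_k$ and $\mb{e}^2_k$. Without noise, \eqref{eq_err} gives
\begin{align*}
\alpha_k&=-\tfrac34\,(a\alpha_{k-1}+a^2\beta_{k-2}),\\
\beta_k&=\tfrac12\,(a\alpha_{k-1}+a\beta_{k-1}).
\end{align*}
Put $s_k=4\alpha_k-2\beta_k+3a\beta_{k-1}$. Then
\[
s_k=-4a\alpha_{k-1}+2a\beta_{k-1}-3a^2\beta_{k-2}=-a\,s_{k-1}.
\]
So $-a$ is an eigenvalue of $\Au$. With noise, \eqref{eq_eta} adds $-10\zeta^1_k$ and a combination of process noises to the right side, for $k\ge2$. Thus $s_k$ is the sum of $-10(-a)^{k-2}\zeta^1_2$ and a variable independent of it. Hence $\mathbb{E}s_k^2\ge100R_{11}a^{2k-4}\to\infty$.

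(ii) Let both link delays equal $\tau\geq1$. The first coordinates in \eqref{eq_mode} form a closed $2\times2$ system. It has a nonzero solution when
\[
z^{2\tau}\bigl(z+\tfrac34a\bigr)\bigl(z-\tfrac12a\bigr)+\tfrac38a^{2\tau+2}=0 .
\]
The roots have product $\frac38a^{2\tau+2}$. This exceeds $1$ for $\tau\ge12$, because $1.04^{26}>8/3$. So some root has modulus greater than $1$, and it is an eigenvalue by Lemma~\ref{lem_mode}.

(iii) The choice $\kappa=2-12^{-T-1}$ in \eqref{eq_test} gives $\rho(\Ah_r)=\frac12\,12^{r-T}$, which proves the first assertion.

Now let the gains be arbitrary. Since $I_2-M_i$ has rank at most one, $M_i$ has eigenvalues $1$ and $m_i=\det M_i$. Put $\sigma=m_1+m_2$ and $\mu=m_1m_2$. By Lemma~\ref{lem_mode}, $z\ne0$ is an eigenvalue of $\Au$ if and only if $\chi(6/z)=0$, where
\[
\chi(t)=\det\begin{pmatrix}I_2-tM_1&-2t^2M_1\\-tM_2&I_2-tM_2\end{pmatrix}.
\]
The first two rows have degree at most $2$ and the last two at most $1$. Taking their leading coefficients shows that $\deg\chi\le6$ and that the coefficient of $t^6$ is $4\mu$. A term of the determinant that uses one off-diagonal block must use both, and is then divisible by $t^3$. Therefore
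\[
\chi(t)\equiv(1-t)^2(1-m_1t)(1-m_2t)\pmod{t^3}.
\]
It follows that $z^6\chi(6/z)$ is the monic polynomial
\[
z^6-6(2+\sigma)z^5+36(1+2\sigma+\mu)z^4+\dots+4\cdot6^6\mu .
\]
If all its roots had modulus at most $1$, Vieta's formulas would give
\[
|2+\sigma|\le1,\qquad|1+2\sigma+\mu|\le\tfrac{15}{36},\qquad|\mu|<\tfrac12 .
\]
The first and third inequalities imply $1+2\sigma+\mu<-\frac12$, which contradicts the second.
\end{proof}

\begin{rem}
In (i), the tests for $r\le34$ and the instability are strict inequalities, so they persist under small perturbations of $A$, $C$, $P$ and the gains. That example has $A\geq I_2$ with $A$ and $M$ diagonal, so $M\ge0$ cannot be dropped from either case of Corollary~\ref{cor_pos}. Part (ii) shows that equalizing only the link delays is not enough. In (iii), $\kappa=2$ makes every $\Ah_r$ nilpotent, so no smallness condition on the numbers $\rho(\Ah_r)$ alone can repair the Claim. By Theorem~\ref{thm_al}, the aligned estimator of depth $\tb^*$ is stable in all three examples, using the gains that pass the test.
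\end{rem}

\section{Conclusions and Future Directions}\label{sec_con}
The test $\rho(\Ah_d)<1$ is necessary and sufficient for stability of the aligned estimator of depth $d$, for all link delays up to $d$. It is not sufficient for the on-arrival estimator of \cite{DKPC}. That estimator is stable under the entrywise test of Theorem~\ref{thm_maj}, and under the original hypotheses in the two classes of Corollary~\ref{cor_pos}.

Two questions are left open. One is to find less conservative tests of size $Nn$ for the on-arrival estimator. The other is to quantify the effect of alignment on the steady-state variance.

\section*{Appendix}
\begin{lem}\label{lem_mode}
A complex number $z\ne0$ is an eigenvalue of $\Au$ if and only if some nonzero $\mb{v}=(\mb{v}^1;\dots;\mb{v}^N)\in\mathbb{C}^{Nn}$ satisfies
\begin{equation}\label{eq_mode}
\mb{v}^i=\sum_jp_{ij}\,z^{-d_{ij}-1}M_iA^{d_{ij}+1}\mb{v}^j,\quad i=1,\dots,N.
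\end{equation}
\end{lem}
\begin{proof}
The last $d$ block rows of $\Au$ are shifts. They satisfy the eigenvalue equation exactly for vectors of the form $(\mb{v};z^{-1}\mb{v};\dots;z^{-d}\mb{v})$. For such a vector, the first block row of that equation, divided by $z$, is \eqref{eq_mode}.
\end{proof}

\end{document}
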